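# WHEN GOSSIP REMOVES THE EDGE OF STABILITY: A CONDENSATION TRANSITION IN DECENTRALIZED SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At large learning rates, centralized training sharpens the loss until it oscillates, while the averaged model of gossip training has been observed to stay calm. We ask where the oscillation goes and how much of it a communication protocol can absorb. For SGD with learning rate $\eta$ and small label noise $\sigma$ in a sharp valley, the answer is one number: the expected number $\mathcal G$ of collisions between two independent random walks that follow the mixing matrices. If $\mathcal G=\infty$, as on large rings and two-dimensional grids, the limiting dynamics never reach the edge of stability. If $\mathcal G<\infty$, as for large three-dimensional grids, random matchings and Local SGD, worker disagreement holds variance at most $2\eta\mathcal G\sigma^2$ per sharp direction. Any excess condenses into a shared oscillation that averaging does not remove. We prove this for the original nonlinear iterates and compute the loss before and after averaging. The limit theorem needs no spectral gap and allows time-varying and random mixing. In a deep linear network of any depth, we locate the transition exactly.

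## 1 INTRODUCTION

Neural-network training often increases the largest Hessian eigenvalue, or sharpness, until it reaches $2/\eta$ (Cohen et al., 2021). At this edge of stability, the iterates oscillate with just enough variance to stop further sharpening (Damian et al., 2023). The required variance is set by the loss, so adding workers to a centralized run does not reduce it.

Gossip training appears to behave differently. Anonymous (2027) report smooth validation curves for the worker-averaged model at learning rates where centralized training oscillates. They also prove that gossip accelerates a noise-driven drift toward lower sharpness in deep linear networks. That theory concerns a fixed graph strictly below the edge, with no force pushing sharpness up. Moreover, the ratio of their decentralized and centralized drift coefficients tends to one at the edge.

Their drift coefficient nevertheless suggests a question. For $m$ workers, mixing eigenvalues $\lambda_j$ and sharpness $h$, it contains the sum
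$$\frac1m\sum_j\frac{\lambda_j^2}{1-\lambda_j^2(1-\eta h)^2}.$$
This has the form of the density of an ideal Bose gas, with consensus as the ground state and $(1-\eta h)^2$ as the fugacity. Such a gas condenses when its excited states are full. Can worker disagreement fill up in the same way? We show that it can, and we determine for which protocols it does.

**Our contributions.**

- **A limit theorem without a spectral gap.** All workers follow one explicit flow, below and along the edge, with any number of sharp directions (Theorem 1). On rings and grids, the number of workers may be as large as $e^{o(1/\sigma)}$.
- **A condensation transition.** Averaging removes all fluctuation loss except that of a shared oscillation, which we compute (Theorem 2). This oscillation is absent for every admissible loss exactly when $\mathcal G=\infty$.
- **An exact threshold.** In a deep linear network with a weak feature of strength $\beta$, the shared oscillation can occur exactly when $\beta>16\mathcal G$ (Theorem 3).

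## 2 Related Work

**Edge of Stability.** Damian et al. (2023) identified self-stabilization and the variance it requires. Cohen et al. (2024) modeled the averaged dynamics by the central flow. Berthier (2026) derived that flow formally in a sharp-valley scaling, which we adopt. Triggiano (2026) proved an averaging principle for gradient descent on losses with a fixed unstable direction. Liao et al. (2026) obtained a sharpness gap proportional to the gradient-noise variance, under stationarity and decorrelation assumptions. These works treat a single model, and the all-reduce case of our flow is the central flow. Khandelwal et al. (2026) study how the edge of stability affects SCAFFOLD.

**Decentralized Training.** Noise-driven motion along a manifold of minimizers has been analyzed for SGD (Damian et al., 2021; Li et al., 2022) and Local SGD (Gu et al., 2023). Zhu et al. (2023) relate disagreement to sharpness-aware minimization. The closest result to ours is Theorem 2 of Anonymous (2027), whose flow is our special case with a fixed graph and no sharpening force. Disagreement variances at frozen curvature appear in Wang & Johansson (2026), Dimlioglu et al. (2026) and Li et al. (2026). For a fixed graph, our function $v$ below is a reparametrization of the effective number of neighbors of Vogels et al. (2023). We let this variance act back on the curvature until it saturates. We know of no earlier statement of the resulting transition.

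**Condensation on Graphs.** Transience governs condensation in the spherical model and the free Bose gas (Berlin & Kac, 1952; Burioni & Cassi, 2005; Matsui, 2005). Those are equilibrium results, and our iterates have no explicit Gibbs measure. Our proof combines the backward-walk representation of noisy averaging (Hammersley, 1967) with a relative-energy argument in the style of Dafermos (1979).

## 3 Notations and Preliminaries

### 3.1 Decentralized Training

Let $g:\mathbb R^d\to\mathbb R^r$ and $R:\mathbb R^d\to\mathbb R$ be smooth. The sample loss is
$$\ell(\theta;\omega)=\tfrac12|g(\theta)-\sigma\omega|^2+\sigma^2R(\theta),$$
where $\omega$ has a fixed bounded law with mean zero and identity covariance. The residuals $g$ define a sharp valley with loss $L_0=\frac12|g|^2$. The term $R$ represents slowly learned features and can cause progressive sharpening.

Fix $\eta>0$ and put $F(\theta,\omega)=\theta-\eta\nabla\ell(\theta;\omega)$. With independent noises $\omega_{j,t}$, the workers take a gradient step and then mix:
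$$\theta_{i,t+1}=\sum_{j=1}^mW_t(i,j)\,F(\theta_{j,t},\omega_{j,t}).\tag{1}$$
The *protocol* $(W_t)_{t\in\mathbb Z}$ consists of nonnegative doubly stochastic matrices. Both $m$ and the protocol may depend on $\sigma$. The choice $W_t=J:=\mathbf 1\mathbf 1^\top/m$ gives centralized SGD.

Write $\Phi_{t,u}=W_{t-1}\cdots W_u$ and $\Phi_{t,t}=I$. The *merged models* $\theta^{(b)}_t=\Phi_{t+b,t}\theta_t$ result from $b$ extra gossip rounds, performed only for evaluation. The exact worker mean is $\bar\theta_t$.

### 3.2 Sharpness and the Edge

Let $\mathcal M=\{g=0,\ \operatorname{rank}Dg=r\}$ be the fitted manifold, and let $\operatorname{grad}$ denote the gradient along it. On $\mathcal M$, set
$$H=\nabla^2L_0=Dg^\top Dg,\qquad A=I-\eta H,\qquad DH^*[\Sigma]=\operatorname{grad}\langle\Sigma,H(\cdot)\rangle .$$
Matrix inner products are Frobenius products, and $2$ abbreviates $2I$.

Fix a compact set $\mathcal K\subset\mathcal M$ and its stable part $\mathcal Z=\{z\in\mathcal K:\eta H(z)\preceq2\}$. All workers start at a point $z_0$ in the interior of $\mathcal K$ with $\eta H(z_0)\prec2$.

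**Assumption 1 (Transversality).** At each $z\in\mathcal Z$, the map $DH(z)^*$ is injective on symmetric matrices supported on $\ker(2-\eta H(z))$.

For $r=1$, the sharpness is $h=|\nabla g|^2$, and the assumption says that $\operatorname{grad}h\ne0$ where $\eta h=2$.

## 4 The Capacity of a Protocol

The *backward walk* moves from worker $i$ at time $u+1$ to worker $j$ at time $u$ with probability $W_u(i,j)$. Two independent such walks from $(i,t)$ coincide after $k$ steps with probability
$$\chi_k(i,t)=\sum_j\Phi_{t,t-k}(i,j)^2\in[1/m,1].$$

**Assumption 2 (Collision profile).** There are numbers $p_k$ and integers $n=n_\sigma$, with $1\ll n\ll1/\sigma$, such that for every $k$, as $\sigma\to0$,
$$\max_{i,\ 0\le t\le\sigma^{-3}}\Big|\frac1n\sum_{u=t-n}^{t-1}\sum_j\Phi_{t,u}(i,j)\chi_k(j,u)-p_k\Big|\to0 .$$
A random protocol must be independent of the noise and satisfy this in probability.

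**Assumption 3 (Number of workers).** Either (a) $\limsup_kp_k^{1/k}=1$ and $\log m=o(1/\sigma)$, or (b) $\log m=o(\log(1/\sigma))$.

We have $p_0=1$. Double stochasticity makes $p_k$ decrease to a limit $p_\infty$. The *capacity* of the protocol is
$$\mathcal G=\sum_{k\ge1}p_k .$$

**Table 1:** Capacities as $m\to\infty$, derived in Appendix E.2. In every row, $p_\infty=0$.

| Protocol | $\mathcal G$ | Case of Assumption 3 |
|---|---|---|
| All-reduce | $0$ | (b) |
| $W=J+\rho(I-J)$, $0\le\rho<1$ | $\rho^2/(1-\rho^2)$ | (b) |
| Local SGD with period $\tau$ | $(\tau-1)/2$ | (b) |
| Random perfect matching every $\tau$ steps | $(3\tau-1)/2$ | (b) |
| Torus of dimension at least 3 | finite | (a) |
| Torus of dimension 1 or 2 | $\infty$ | (a) |
| Ring with alternating matchings | $\infty$ | (a) |

Random matchings are the protocol in the language-model experiments of Anonymous (2027). With $\tau=1$, they use the same bandwidth as the last row, yet the two capacities are $1$ and $\infty$.

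## 5 Why Gossip Quiets the Averaged Model, and When It Stops

Define
$$v_b(h)=\eta^2h\sum_{k\ge1}p_{k+b}(1-\eta h)^{2k-2},\qquad v_b(0)=0,\qquad v=v_0 .\tag{2}$$
These functions act on symmetric matrices through their eigenvalues. At frozen curvature $h<2/\eta$, noise gives a worker the variance $\sigma^2v(h)$. The largest value of $v$ on $[0,2/\eta]$ is $v(2/\eta)=2\eta\mathcal G$.

### 5.1 The Flow and Its Condensate

**Theorem 1 (Slow law below and along the edge; informal).** *As $\sigma\to0$, all workers stay uniformly close to $z(t\sigma^2)$, where $z$ is the unique solution of*
$$\dot z=-\eta\operatorname{grad}R-\frac\eta2DH^*[\Sigma],\qquad\Sigma=v(H)+\Lambda,\tag{3}$$
*subject to $\eta H\preceq2$, $\Lambda\succeq0$ and $(2-\eta H)\Lambda=0$. If $\mathcal G=\infty$, then $\Lambda=0$, and on each finite slow-time horizon the sharpness stays a positive distance below $2/\eta$.*

Proposition B.2 and Theorem C.1 give the precise version. We call $\Lambda$ the *condensate*. It lives in the directions where a gradient step has multiplier $-1$. The next result shows that it is an actual oscillation shared by the workers.

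**Theorem 2 (Averaging leaves exactly the condensate; informal).** *For every $b\ge0$,*
$$\sum_{t<s/\sigma^2}\frac1m\sum_iL_0\big(\theta^{(b)}_{i,t}\big)\ \longrightarrow\ \int_0^s\Big[\frac12\operatorname{tr}\big(Hv_b(H)\big)+\frac1\eta\operatorname{tr}\Lambda\Big]ds' .\tag{4}$$
*If $p_\infty=0$, the first term vanishes as $b\to\infty$. For uniformly mixing protocols, including the first four rows of Table 1, the limit $b\to\infty$ also gives the cumulative loss of the exact worker mean.*

See Theorem D.1 for the full conditions.

**One sharp direction.** For $r=1$, define the *demand*
$$\mathcal D=-\frac{2\langle\operatorname{grad}R,\operatorname{grad}h\rangle}{|\operatorname{grad}h|^2}.$$
This is the self-stabilizing variance of Damian et al. (2023), in units of $\sigma^2$. Equation (3) gives
$$\dot h=\tfrac\eta2|\operatorname{grad}h|^2\,(\mathcal D-\operatorname{tr}\Sigma).\tag{5}$$

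If $\mathcal D<2\eta\mathcal G$ at all edge points, then $\dot h<0$ near the edge, so the edge is never reached. Near an edge point with $\mathcal D>2\eta\mathcal G$, we have $\dot h>0$ below the edge. The flow then reaches the edge and stays there while this inequality lasts. Since $\dot h=0$ at almost every time spent on the edge,
$$\operatorname{tr}\Lambda=\mathcal D-2\eta\mathcal G\quad\text{on the edge}.\tag{6}$$

At a given edge point, all protocols that stay on the edge therefore have the same velocity and the same mean worker loss per step, $\sigma^2\mathcal D/\eta$. They differ only after merging, which lowers the loss by exactly $2\mathcal G\sigma^2$.

### 5.2 An Exact Threshold in Deep Linear Networks

Consider the network $f_\theta(x)=a_1\cdots a_{D-1}(w_1x_1+w_2x_2)$ with $D\ge2$. Each step sums the half-squared losses of two examples. The input $(1,0)$ has label $\sigma\omega$, and the input $(0,\sigma\sqrt\beta)$ has label $\sigma\sqrt\beta$. This is a deep, noisy version of the model of Liu et al. (2025). With $\alpha=\prod_la_l$ and $u=\alpha w_2$, we have $g=\alpha w_1$ and $R=\frac\beta2(u-1)^2$.

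**Theorem 3 (Condensation threshold).** *Consider initializations with $a_l>0$, $w_1=0$, $0<u<1$ and $\eta\alpha^2<2$. The flow exists for all time. If $\beta\le16\mathcal G$, then $\Lambda=0$. If $\beta>16\mathcal G$, then for every depth and learning rate,*
$$\sup_{z_0}\int_0^\infty\frac1\eta\operatorname{tr}\Lambda\,ds=\frac18\big[\kappa-(1-\kappa^2)\operatorname{artanh}\kappa\big]>0,\qquad\kappa=\sqrt{1-16\mathcal G/\beta}.$$
*The right side is read as $1/8$ when $\mathcal G=0$.*

Appendix E.1 contains the proof. With many workers, all-reduce can oscillate at every $\beta>0$. Random matchings raise the threshold to $16$, and matching every fifth step raises it to $112$. A ring has no finite threshold.

## 6 Conclusion

Self-stabilization requires a definite amount of variance. Gossip can store it as worker disagreement, up to a capacity given by random-walk collisions. Beyond that capacity, the averaged model oscillates. Whether a protocol always avoids the edge is thus a recurrence question, and on grids the answer changes between dimensions two and three.

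## A Discussion and Limitations

**Mathematical scope.** The results are small-noise limits for plain SGD with label noise, over $O(\sigma^{-2})$ steps. We give no convergence rates. When $p_k$ decays exponentially, we allow only subpolynomially many workers. On growing tori, we compute the loss after $b$ merging rounds and then let $b\to\infty$. We do not compute the loss of the exact global mean there.

**Interpretation.** We run no experiments and make no claim about adaptive optimizers or divergence to high loss. The margin below the edge can be small. On a two-dimensional torus, $v(h)$ diverges only logarithmically, so the margin at which $v$ meets a large demand is exponentially small.

## B The Limiting Flow

Constants $C,c>0$ depend only on $g,R,\eta,\mathcal K,z_0$, the slow-time horizon $S$, and the noise bound. Choose $h_-\in(0,1/\eta)$ below all nonzero eigenvalues of $H$ near $\mathcal K$. Let $v^{[B]}$ be the sum of the first $B$ terms of $v$. Since $p_k\le1$,
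$$v(h)(2-\eta h)\le\eta\qquad(0\le\eta h<2).\tag{B.1}$$

A *solution* of (3) is a Lipschitz path $z$ from $z_0$, together with a bounded measurable $\Sigma$, satisfying (3) and its constraints almost everywhere.

**Lemma B.1.** *(i) For every $z\in\mathcal Z$, there is a tangent vector $q$ with $|q|\le C$ and*
$$DH(z)[q]+C(2-\eta H(z))\succeq I.\tag{B.2}$$
*(ii) If $H_1,H_2$ are symmetric with spectra in $\{0\}\cup[h_-,\infty)$, then, uniformly in $B$ and $(p_k)$,*
$$\langle v^{[B]}(H_1)-v^{[B]}(H_2),H_1-H_2\rangle\ge-C\|H_1-H_2\|^2.\tag{B.3}$$

*Proof.* (i) Let $\Pi$ project onto $\ker(2-\eta H(z))$. By Assumption 1 and duality, some $q$ has $\Pi\,DH[q]\,\Pi=3\Pi$. The matrix $2-\eta H$ is positive definite on the orthogonal complement. Hence a large $C$ makes the left side of (B.2) at least $2I$. Continuity and compactness give uniform constants.

(ii) The function $v^{[B]}$ is uniformly Lipschitz on $[h_-,1/\eta]$ and nondecreasing on $[1/\eta,\infty)$. It is nonnegative and vanishes at $0$. This proves the scalar case. For orthonormal eigenpairs $(h_a,e_a)$ of $H_1$ and $(h'_b,e'_b)$ of $H_2$, the left side of (B.3) equals
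$$\sum_{a,b}\big(v^{[B]}(h_a)-v^{[B]}(h'_b)\big)(h_a-h'_b)\langle e_a,e'_b\rangle^2 .$$
The matrix case follows. ∎

**Proposition B.2.** *For any sequence $p_k\in[0,1]$, equation (3) has a unique solution up to time $S$ or its first contact with $\partial\mathcal K$. It satisfies $\operatorname{tr}\Sigma\le C$, with $C$ independent of $(p_k)$. If $\mathcal G=\infty$, then $\sup_s\eta\lambda_{\max}(H(z(s)))<2$.*

*Proof. Uniqueness.* For $y,y'\in\mathcal M$ near $\mathcal K$, the normal part of $y-y'$ is $O(|y-y'|^2)$. Thus, for $\Sigma\succeq0$,
$$\langle DH(y)^*[\Sigma],y-y'\rangle=\langle\Sigma,H(y)-H(y')\rangle+O(\operatorname{tr}\Sigma\,|y-y'|^2).\tag{B.4}$$
Take two solutions $z,z'$. The constraints give $\langle\Lambda,H(z)-H(z')\rangle\ge0$, and likewise with the roles exchanged. Combining this with (B.4) and (B.3), with $B\to\infty$, gives
$$\tfrac d{ds}|z-z'|^2\le C(1+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')|z-z'|^2.\tag{B.5}$$
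So $z$ is unique, and Assumption 1 then determines $\Lambda$.

*Existence when $\mathcal G=\infty$.* On $\{\eta H\prec2\}$, equation (3) is the smooth gradient flow $\dot z=-\eta\operatorname{grad}U$, where
$$U=R+\tfrac12\operatorname{tr}\Psi(H),\qquad\Psi(h)=\int_0^hv\ge0 .$$
By (B.1), both $U(z_0)$ and $|\dot z(0)|$ are at most $C$. In particular, $\int|\dot z|^2\le C$.

Pairing (B.2) with $\Sigma$ and using (B.1) gives $\operatorname{tr}\Sigma\le C(1+|\dot z|)$. Hence $\int\operatorname{tr}\Sigma\le C$. Now apply (B.5) and Gronwall's inequality to $z(s+\epsilon)$ and $z(s)$, and let $\epsilon\to0$. This yields $|\dot z|\le C$, and therefore $\operatorname{tr}\Sigma\le C$. Since $v(h)\to\infty$ as $h\uparrow2/\eta$, the solution stays away from the edge and can be continued.

*Existence when $\mathcal G<\infty$.* Apply the previous case to $p_k^\epsilon=\max(p_k,\epsilon)$. Along a subsequence $\epsilon\to0$, the terminal times converge, the paths converge uniformly, and $\Sigma^\epsilon$ converges weak-* in $L^\infty$ to some $\Sigma$. The differential equation passes to the limit, and $\Sigma\succeq v^{[B]}(H)$ for every $B$. Thus $\Lambda:=\Sigma-v(H)\succeq0$.

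For $0<\kappa<\eta h_-$, separate the eigenvalues with $\eta h>2-\kappa$ from the others. Along the $\epsilon$-flow, this gives
$$\langle\Sigma^\epsilon-v^{\epsilon,[B]}(H),2-\eta H\rangle\le C\kappa+\eta r(1-\kappa)^{2B}.$$
Let $\epsilon\to0$, then $B\to\infty$, then $\kappa\to0$. We obtain $\langle\Lambda,2-\eta H\rangle=0$, which is the remaining constraint. ∎

## C Convergence of All Workers

**Theorem C.1.** *Suppose Assumptions 1–3 hold and the solution of (3) stays in the interior of $\mathcal K$ on $[0,S]$. With $z_t=z(t\sigma^2)$,*
$$\max_{i\le m,\ t\le S/\sigma^2}|\theta_{i,t}-z_t|\to0\quad\text{in probability}.$$

By continuity, the top eigenvalue of the full population Hessian at $\bar\theta_t$ then tracks $\lambda_{\max}(H(z_t))$.

We may take the protocol to be deterministic. For a random protocol, pass to subsequences along which Assumption 2 holds almost surely, and condition on it.

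The proof constructs a convex Lyapunov function, so that mixing can only decrease it. We then show that the decrease cancels the energy injected by the noise.

### C.1 A Convex Lyapunov Function

Near $\mathcal K$, let $\pi$ be the nearest-point projection onto $\mathcal M$. Write $y=\pi(\theta)$ and $x=\theta-y$. Let $P_y$ be the tangent projector and $N_y$ the normal space.

**Lemma C.2.** *For $z\in\mathcal Z$, there are functions $V_z$ on balls of a fixed radius about $z$, with uniformly bounded derivatives up to order three, satisfying the following.*

1. *$V_z(\theta)-|y-z|^2$ does not depend on $z$. Also, $\nabla^2V_z\succeq cI$ and $V_z\asymp|\theta-z|^2$.*
2. *At $y\in\mathcal M$, the normal block of $\frac12\nabla^2V_z(y)$ is the pseudoinverse $(\eta H(y))^+$.*
3. *There are coefficients $M(\theta)$ and $M_z(\theta)$, of size $O(|x|)$, such that*

$$\pi(F(\theta,\omega))=y-\tfrac\eta2DH(y)^*[xx^\top]-\eta\sigma^2\operatorname{grad}R(y)+\sigma M\omega+O\big((|x|+\sigma)^3\big),\tag{C.1}$$

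$$\begin{aligned}V_z(F(\theta,\omega))-V_z(\theta)={}&-x^\top(2-\eta H(z))x+\eta\sigma^2|\omega|^2-2\eta\sigma^2\langle y-z,\operatorname{grad}R(y)\rangle\\&+\sigma M_z\omega+O\big(V_z(\theta)|x|^2+\sigma^2|x|+\sigma^3\big).\end{aligned}\tag{C.2}$$

*Proof.* The noiseless step $F_0(\theta)=\theta-\eta\nabla L_0(\theta)$ has the expansion
$$F_0(\theta)=y+A(y)x-\tfrac\eta2D^3L_0(y)[x,x]+O(|x|^3).$$
We have $\pi(y+\nu)=y$ for small $\nu\in N_y$, and $D\pi(y)=P_y$. Also, $P_yD^3L_0[x,x]=DH^*[xx^\top]$. These facts give (C.1) at $\sigma=0$.

For $E_0=x^\top(\eta H(y))^+x$, Taylor expansion gives
$$E_0\circ F_0-E_0=x^\top(\eta H(y)-2)x+\mathcal C_y(x)+O(|x|^4),$$
where $\mathcal C_y$ is a cubic form on $N_y$ that depends smoothly on $y$. We remove it by solving
$$\Gamma_y(x)-\Gamma_y(A(y)x)=\mathcal C_y(x)$$
for a cubic form $\Gamma_y$. The operator on the left has eigenvalues $1-c_1c_2c_3$, where the $c_i$ are eigenvalues of $A(y)$ on $N_y$. On $\mathcal Z$ these lie in $[-1,1)$, so a product of three is never $1$. Hence $\Gamma_y$ exists and is smooth near $\mathcal Z$. Define
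$$V_z(\theta)=|y-z|^2+x^\top(\eta H(y))^+x+\Gamma_y(x).$$

This function vanishes to first order at $z$, and $\frac12\nabla^2V_z(z)=P_z+(\eta H(z))^+\succ0$. That proves part 1. Restricting $V_z$ to $y+N_y$ proves part 2.

By (B.4), the step $F_0$ changes $|y-z|^2$ by $-\eta x^\top(H(y)-H(z))x+O(V_z|x|^2)$. It changes $E_0+\Gamma$ by $x^\top(\eta H(y)-2)x+O(|x|^4)$. The terms containing $H(y)$ cancel, which gives (C.2) at $\sigma=0$.

Finally, $F-F_0=\eta\sigma Dg(\theta)^\top\omega-\eta\sigma^2\nabla R(\theta)$. Expand $\pi$ and $V_z$ to second order in this increment. At $x=0$, the vector $Dg^\top\omega$ is normal. It is therefore annihilated by $D\pi$ and is orthogonal to $\nabla V_z(y)=2P_y(y-z)$. This gives $M,M_z=O(|x|)$. The second derivative $D^2\pi(y)$ vanishes on pairs of normal vectors, and part 2 gives the term $\eta\sigma^2|\omega|^2$. ∎

### C.2 Energy Balance Along the Backward Walk

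Choose small constants $\delta,\Delta>0$, to be fixed below, and take $\sigma$ small compared with them. Let $t^\dagger$ be the first time at which $\max_i|\theta_{i,t}-z_t|>\delta$.

Split the horizon into a bounded number of deterministic windows $[t_0,t_1]$ with $(t_1-t_0)\sigma^2\le\Delta$. On a window with $t_0<t^\dagger$, put
$$\varrho_0=\max_i|\theta_{i,t_0}-z_{t_0}|,\qquad\varrho=\max_{i,\ t_0\le t\le t_1\wedge t^\dagger}|\theta_{i,t}-z_t| .$$
One step enlarges a deviation by at most a constant factor, plus $O(\sigma)$. Thus $\varrho\le C\delta$, and Lemma C.2 applies before and after mixing.

Fix a worker $i$ and a time $T\in[t_0,t_1]$. All estimates below hold on $\{T\le t^\dagger\}$, uniformly in $(i,T)$. Let $(I_t)$ be the backward walk from $I_T=i$. Let $\mathsf E$ denote expectation over this walk only, with the noise held fixed. Define
$$\Theta_t=\theta_{I_t,t},\qquad Y_t=\pi(\Theta_t),\qquad X_t=\Theta_t-Y_t,\qquad\zeta_t=F(\Theta_t,\omega_{I_t,t})-\Theta_{t+1}.$$
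The update (1) says exactly that $\mathsf E[\zeta_t\mid I_{t+1}]=0$. Put
$$e_t=\mathsf E(|X_t|^2+|\zeta_t|^2)+\sigma^2,\qquad\mathcal A=\sum_{t_0\le t<T}e_t .$$
Then $\mathsf E|\Theta_{t+1}-\Theta_t|^2\le Ce_t$. Integrals below run over $s\in[t_0\sigma^2,T\sigma^2)$, with $Y=Y_{\lfloor s/\sigma^2\rfloor}$.

**Concentration.** Let $Z_t$ be martingale differences with $|Z_t|\le\sigma\gamma_t$, where $\gamma_t$ is predictable. By Hoeffding's lemma, $\exp(\lambda\sum Z_t-\frac12\lambda^2\sigma^2\sum\gamma_t^2)$ is a supermartingale. Taking $\lambda=\pm\sigma^{-3/2}$ gives
$$\Big|\sum_tZ_t\Big|\le\sqrt\sigma\Big(1+\sum_t\gamma_t^2\Big)\tag{C.3}$$
outside an event of probability $2e^{-1/\sigma}$.

We apply (C.3) to at most $Cm\sigma^{-4}$ sequences, indexed by deterministic labels such as $(i,T)$. In each sequence, coefficients that involve states at times $\ge t^\dagger$ are set to zero. Since $\log m=o(1/\sigma)$, all these bounds hold on an event $\Omega_\sigma$ whose probability tends to one. We work on this event. Every $o(1)$ below is a deterministic bound.

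**The balance.** Split each step into three moves: replace $z_t$ by $z_{t+1}$, apply $F$, and mix. By (3) and (B.4), the first move changes $V$ at the slow-time rate
$$2\eta\langle Y-z,\operatorname{grad}R(z)\rangle+\eta\langle\Sigma,H(Y)-H(z)\rangle+O(|Y-z|^2).$$
The second move is described by (C.2). The third decreases $\mathsf EV$ by $\mathsf E\,\zeta_t^\top\widehat Q_t\zeta_t$, where
$$\widehat Q_t=\int_0^1(1-u)\nabla^2V_{z_{t+1}}(\Theta_{t+1}+u\zeta_t)\,du\succeq cI .$$

Define the two nonnegative dissipations
$$\mathcal Q_X=\sum_t\mathsf E\,X_t^\top(2-\eta H(z_{t+1}))X_t,\qquad\mathcal Q_\zeta=\sum_t\mathsf E\,\zeta_t^\top\widehat Q_t\zeta_t .$$
Sum the three moves over $t$. The terms containing $R$ cancel up to $O(\sigma^2\varrho^2+\sigma^4)$ per step. Apply (C.3) to the walk averages of $\sigma M_z\omega+\eta\sigma^2(|\omega|^2-r)$. The result is
$$\begin{aligned}c|\theta_{i,T}-z_T|^2+\mathcal Q_X+\mathcal Q_\zeta\le{}&C\varrho_0^2+\eta\int\mathsf E\big[r+\langle\Sigma,H(Y)-H(z)\rangle\big]ds\\&+C\varrho^2\mathcal A+C\sqrt\sigma(1+\mathcal A).\end{aligned}\tag{C.4}$$

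**A bound on $\mathcal A$.** Take $q$ from (B.2) at $z_{t_0}$, and telescope $\mathsf E\langle q,Y_t\rangle$ using (C.1). Its total change is $O(\delta+\Delta)$. Mixing contributes $O(\mathsf E|\zeta_t|^2)$ per step, and the noise contributes at most $C\sigma\sum\mathsf E|X_t|\le C\sqrt{\Delta\mathcal A}$ in total. Hence
$$\sum_t\mathsf E\,X_t^\top DH(z_{t_0})[q]X_t\le C(\delta+\sqrt\Delta)(1+\mathcal A)+C\mathcal Q_\zeta .$$
Since $H(z_{t+1})=H(z_{t_0})+O(\Delta)$, inequality (B.2) gives
$$\mathcal A\le C(\delta+\sqrt\Delta)(1+\mathcal A)+C(\mathcal Q_X+\mathcal Q_\zeta).$$
By (C.4), the last term is also at most $C(\delta+\sqrt\Delta)(1+\mathcal A)$. For small $\delta$ and $\Delta$, it follows that
$$\mathcal A\le C(\delta+\sqrt\Delta)\le1.\tag{C.5}$$

### C.3 Fresh Noise Forces Dissipation

Let $1\le B\le\log(1/\sigma)$. For $t\ge t_0+B$, a star denotes evaluation at $y_*=Y_{t-B}$. Set
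$$\psi_{k,t}=|\Phi_{t,t-k}(I_t,\cdot)-\Phi_{t+1,t-k}(I_{t+1},\cdot)|^2,$$
$$K_t^X=\eta^2\sum_{k=1}^B\chi_k(I_t,t)H_*A_*^{2k-2},\qquad K_t^\zeta=\eta^2\sum_{k=0}^B\psi_{k,t}H_*A_*^{2k}.$$

**Lemma C.3.** *Consider either of the following choices:*

- *$U=X$, with $Q'_t=Q_t$ equal to $I$ or to $2-\eta H(z_{t+1})$;*
- *$U=\zeta$, with $Q'_t=\widehat Q_t$ and $Q_t=\frac12\nabla^2V_{z_{t+1}}(y_*)$.*

*Then*
$$\sum_{t_0\le t<T}\mathsf E\,U_t^\top Q_t'U_t\ \ge\ \sigma^2\sum_{t_0+B\le t<T}\mathsf E\langle Q_t,K_t^U\rangle-C^B\sqrt\sigma .$$

*Proof.* Let $\bar e_t=e_{t-B}+\dots+e_t$. We have
$$F(\theta,\omega)-y_*=A_*(\theta-y_*)+\eta\sigma Dg_*^\top\omega+O(|\theta-y_*|^2+\sigma^2).$$
Iterate (1) from time $t-B$ to a time $u\in\{t,t+1\}$, and put $l=u-t+B$. This gives
$$\Theta_u-y_*=A_*^{l}\big((\Phi_{u,t-B}\theta_{t-B})_{I_u}-y_*\big)+\eta\sigma\sum_{k=1}^{l}A_*^{k-1}Dg_*^\top(\Phi_{u,u-k}\omega_{u-k})_{I_u}+\mathrm{rem},$$
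$$|\mathrm{rem}|\le C^B\sum_{k=1}^l\sum_j\Phi_{u,u-k}(I_u,j)\big(|\theta_{j,u-k}-y_*|^2+\sigma^2\big).$$

Split $\theta_{j,u-k}-y_*$ as $(\theta_{j,u-k}-\Theta_u)+(\Theta_u-y_*)$. After averaging, the two squared terms become $\mathsf E|\Theta_{u-k}-\Theta_u|^2$ and $\mathsf E|\Theta_u-y_*|^2$. Both are at most $C^B\bar e_t$, and so is $\mathsf E|\mathrm{rem}|$.

We also have $X_t=(I-P_{y_*})(\Theta_t-y_*)+O(|\Theta_t-y_*|^2)$. In both cases of the lemma, we can therefore write $U_t=a+\xi+\epsilon$ with the following properties.

- The term $a$ depends only on the walk and on noise before time $t-B$, and $\mathsf E|a|^2\le C^B\bar e_t$.
- The term $\xi$ is linear in $\omega_{t-B},\dots,\omega_t$, and $|\xi|\le C^B\sigma$. Given the walk and the earlier noise, it has mean zero and covariance $\sigma^2K^U_t$.
- The remainder satisfies $\mathsf E|\epsilon|\le C^B\bar e_t$.

Moreover, $\mathsf E\|Q'_t-Q_t\|^2\le C^B\bar e_t$. Since $Q'_t\succeq0$, we have $U_t^\top Q'_tU_t\ge2\xi^\top Q'_tU_t-\xi^\top Q'_t\xi$. Replacing $Q'_t$ by $Q_t$ and using Cauchy–Schwarz gives
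$$\mathsf E\,U_t^\top Q'_tU_t\ge\mathsf E[\xi^\top Q_t\xi+2\xi^\top Q_ta]-C^B\sigma\bar e_t .$$

Subtract $\sigma^2\mathsf E\langle Q_t,K^U_t\rangle$ from the expectation on the right. The difference is centered given the noise before $t-B$, and it is bounded by $C^B\sigma(\mathsf E|a|+\sigma)$. It thus forms a martingale difference sequence on each residue class of $t$ modulo $B+1$. Apply (C.3), use $\sum\bar e_t\le B+1$, and discard the first $B$ nonnegative terms on the left. ∎

Now fix $B$. The second row vector in the definition of $\psi_{k,t}$ is the conditional mean of the first, given $I_{t+1}$. Hence
$$\mathsf E[\psi_{k,t}\mid I_{t+1}]=\mathsf E[\chi_k(I_t,t)\mid I_{t+1}]-\chi_{k+1}(I_{t+1},t+1).$$

Cut time into blocks $[t'-n,t')$, and freeze $(Y,z)$ in each block at time $t'$. Including the incomplete block, the total cost is at most
$$C_B\sigma^2n\Big(1+\sum_t\mathsf E|\Theta_{t+1}-\Theta_t|\Big)\le C_B\,n\sigma=o(1).$$
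Conditioning on $I_{t'}$ and using Assumption 2 replaces $\chi_k$ by $p_k$, and $\psi_{k,t}$ by $p_k-p_{k+1}$. Write $\operatorname{tr}_N$ for the trace over the normal space. Lemma C.3 becomes
$$\mathcal Q_X\ge\int\mathsf E\langle v^{[B]}(H(Y)),2-\eta H(z)\rangle\,ds-o(1),\tag{C.6}$$
$$\mathcal Q_\zeta\ge\eta\sum_{k=0}^B(p_k-p_{k+1})\int\mathsf E\operatorname{tr}_NA(Y)^{2k}\,ds-o(1),\tag{C.7}$$
$$1\ge\int\mathsf E\operatorname{tr}v^{[B]}(H(Y))\,ds-o(1).\tag{C.8}$$

**Workers rarely exceed the edge.** For $\kappa>0$, let
$$\mu_\kappa=\int\mathsf P\big(\eta\lambda_{\max}(H(Y))>2+\kappa\big)\,ds .$$
Under Assumption 3(a), inequality (C.8) gives
$$2\eta\mu_\kappa\sum_{k=1}^Bp_k(1+\kappa)^{2k-2}\le1+o(1),$$
and the series diverges as $B\to\infty$.

Under Assumption 3(b), use Lemma C.3 directly with $Q_t=I$ and $B=\lfloor c\log(1/\sigma)\rfloor$. Choose $c$ so that $C^B\sqrt\sigma\to0$. Since $\chi_B\ge1/m$,
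$$2\eta(\mu_\kappa-B\sigma^2)\frac{(1+\kappa)^{2B-2}}m\le1+o(1),$$
and the fraction diverges.

In both cases $\mu_\kappa=o(1)$ for every $\kappa>0$. Therefore
$$\int\mathsf E\big(\eta\lambda_{\max}(H(Y))-2\big)_+\,ds=o(1).\tag{C.9}$$

### C.4 Closing the Estimate

For $a=1-\eta h$, summation by parts gives
$$\eta-\eta\sum_{k=0}^B(p_k-p_{k+1})a^{2k}=v^{[B]}(h)(2-\eta h)+\eta p_{B+1}a^{2B}.$$
Insert (C.5)–(C.7) into (C.4), and apply this identity to the $r$ nonzero eigenvalues of $H(Y)$. We obtain
$$c|\theta_{i,T}-z_T|^2\le C\varrho_0^2+C(\delta+\sqrt\Delta)\varrho^2+\int\mathsf E[\mathcal T_1+\mathcal T_2+\mathcal T_3]\,ds+o(1),$$
where
$$\begin{aligned}\mathcal T_1&=\eta p_{B+1}\operatorname{tr}_NA(Y)^{2B},\\ \mathcal T_2&=-\eta\langle v^{[B]}(H(Y))-v^{[B]}(H(z)),H(Y)-H(z)\rangle,\\ \mathcal T_3&=\eta\langle\Sigma-v^{[B]}(H(z)),H(Y)-H(z)\rangle.\end{aligned}$$

Fix $B_0$. By (C.8) at level $2B_0$, some $B\in[B_0,2B_0)$ has $\int\mathsf E\mathcal T_1\le C/B_0$. We use that $B$. By (B.3), $\int\mathsf E\mathcal T_2\le C\Delta\varrho^2+o(1)$.

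The matrix $\Sigma-v^{[B]}(H(z))$ is positive semidefinite with bounded trace, and $(2-\eta H(z))\Lambda=0$. Hence
$$\mathcal T_3\le C\big(\eta\lambda_{\max}(H(Y))-2\big)_++\langle(v-v^{[B_0]})(H(z)),2-\eta H(z)\rangle .$$
The first term integrates to $o(1)$ by (C.9). The integral of the second over $[0,S]$ tends to zero as $B_0\to\infty$, by dominated convergence.

Maximize over $(i,T)$, and fix $\delta,\Delta$ small enough to absorb the multiples of $\varrho^2$. Let $\sigma\to0$ and then $B_0\to\infty$. This gives
$$\varrho^2\le C\varrho_0^2+o(1).$$
If $\varrho_0=o(1)$, then $\varrho=o(1)$, and so $t^\dagger>t_1$. Induction over the windows proves Theorem C.1. ∎

## D Loss Before and After Averaging

**Theorem D.1.** *Under the hypotheses of Theorem C.1, the limit (4) holds in probability for every $s<S$ and $b\ge0$. As $b\to\infty$, its right side decreases to*
$$\int_0^s\Big[\frac{\eta p_\infty}2\operatorname{tr}\big(H(2-\eta H)^{-1}\big)+\frac1\eta\operatorname{tr}\Lambda\Big]ds',\tag{D.1}$$
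*where the first term is omitted if $p_\infty=0$.*

*Suppose also that the $W_t$ are independent, possibly deterministic, and that*
$$\mathbb E|(\Phi_{t+k,t}-J)u|^2\le C_1\lambda^{2k}|u|^2\qquad\text{for all }t,k,u,\tag{D.2}$$
*with $C_1$ and $\lambda<1$ independent of $\sigma$. Then $\sum_{t<s/\sigma^2}L_0(\bar\theta_t)$ converges in probability to (D.1).*

*Proof.* Start the backward walk at a uniformly chosen worker at time $\lfloor S/\sigma^2\rfloor$. Every $I_t$ is then uniform. Averaging (C.5) over workers and summing over windows gives $\sum_te_t\le C$ on $\Omega_\sigma$.

Write $\|u\|^2=\frac1m\sum_i|u_i|^2$. Put $x_{i,t}=\theta_{i,t}-\pi(\theta_{i,t})$ and $x_t^{(b)}=\Phi_{t+b,t}x_t$. Define matrix-valued measures on $[0,S]$ by
$$\Sigma_b^\sigma=\sum_t\frac1m\sum_ix^{(b)}_{i,t}x^{(b)\top}_{i,t}\,\delta_{t\sigma^2}.$$
Their masses are bounded, and Jensen's inequality gives $\Sigma_b^\sigma\succeq\Sigma^\sigma_{b+1}\succeq0$.

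Take any sequence $\sigma\to0$ and any outcomes in $\Omega_\sigma$. Along a subsequence, each $\Sigma_b^\sigma$ converges weakly to a measure $\Sigma_b$, with values supported on $N_{z(s)}$. We show that these limits are uniquely determined on $[0,S)$.

**Step 1: A recursion in the number of merging rounds.** Taylor expansion and Theorem C.1 give
$$x_{t+1}=W_t\big(A(z_t)x_t+\eta\sigma Dg(z_t)^\top\omega_t\big)+\epsilon_t,\qquad\|\epsilon_t\|^2\le o(1)\,e_t .$$
Apply $\Phi_{t+1+b,t+1}$, take outer products, and sum over $t$. The terms containing $\epsilon_t$ vanish by Cauchy–Schwarz. The centered noise terms vanish by (C.3), used for all partial sums and all $b\le1/\sigma$. The mean noise term is
$$\eta^2\sigma^2H(z_t)\,\frac1m\sum_i\chi_{b+1}(i,t+b+1).$$
Averaging Assumption 2 over $i$, we obtain
$$\Sigma_b=A\Sigma_{b+1}A+\eta^2p_{b+1}H\,ds .$$

The measures $\Sigma_b$ decrease in total variation to a limit $\Sigma_\infty$. On the normal space, the spectrum of $A$ lies in $[-1,1)$. Let $\Pi$ project onto $\ker(2-\eta H)$. Iterating the recursion and using dominated convergence gives
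$$\Sigma_b=v_b(H)\,ds+\Lambda^*,\qquad\Lambda^*=\Pi\Sigma_\infty\Pi .\tag{D.3}$$
The measure $\Lambda^*$ is the same for every $b$.

**Step 2: Tangential disagreement is negligible.** Telescope $\mathsf E|Y_t-z_t|^2$. By (C.1) and Theorem C.1, the gradient step and the motion of $z_t$ change it by $o(1)e_t$. The Hessian of $|\pi(\cdot)-z|^2$ at $z$ is $2P_z$. Mixing therefore decreases it by $\mathsf E|P_{z_t}\zeta_t|^2+o(1)e_t$. It follows that
$$\sum_t\mathsf E|P_{z_t}\zeta_t|^2=o(1).$$

**Step 3: Identification of the condensate.** Now telescope $\mathsf EY_t$. Since $D^2\pi(z)$ vanishes on pairs of normal vectors, $|D^2\pi(z)[\zeta,\zeta]|\le C|P_z\zeta||\zeta|$. By Step 2, the total contribution of mixing is $o(1)$. Equations (C.1) and (C.3) then give
$$dz=-\eta\operatorname{grad}R\,ds-\tfrac\eta2DH^*[\Sigma_0(ds)].$$
Comparison with (3) and (D.3) yields $DH^*[\Lambda^*-\Lambda\,ds]=0$. Assumption 1 forces $\Lambda^*=\Lambda\,ds$.

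**Step 4: The loss.** The merged model $\theta^{(b)}_{i,t}$ is the mean of $\Theta_t$ given $I_{t+b}=i$. The corresponding conditional variance is uniformly $o(1)$. Its average over $i$, summed over $t$, is at most $\sum_t\mathsf E|\Theta_t-\Theta_{t+b}|^2\le Cb^2$. Taylor expansion of $g$ thus gives
$$\sum_{t<s/\sigma^2}\big\|g(\theta_t^{(b)})-Dg(z_t)x_t^{(b)}\big\|^2=o(1).$$
The cumulative loss therefore tends to $\frac12\int_0^s\langle H,v_b(H)+\Lambda\rangle$. This is (4), because $H\Lambda=2\Lambda/\eta$. Dominated convergence in (2) gives (D.1).

**Step 5: The exact mean.** Let $d_u$ be the array of local increments $F(\theta_{j,u},\omega_{j,u})-\theta_{j,u}$. Then
$$\theta_t^{(b)}-\bar\theta_t=\sum_{u<t}(\Phi_{t+b,u}-J)d_u,$$
and $\sum_u\|d_u\|^2\le C$ with probability tending to one.

Set $d_u$ to zero from the first time this running sum exceeds $C$. The modified $d_u$ is independent of $\Phi_{t+b,u}$. By (D.2) and the inequalities of Minkowski and Young, the modified right side has squared norm at most $CC_1\lambda^{2b}/(1-\lambda)^2$, after summing over $t$ and taking expectations. Since $g$ is locally Lipschitz, letting $\sigma\to0$ and then $b\to\infty$ proves the last claim. ∎

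## E Deep Linear Networks and Explicit Protocols

### E.1 Proof of Theorem 3

On the fitted component $\{w_1=0,\ a_l>0\}$, we have $h=\alpha^2$ and $\operatorname{grad}h=2\alpha\nabla\alpha\neq0$. So Assumption 1 holds, and the flow is
$$\dot a=\eta\big[\beta(1-u)w_2-\alpha\operatorname{tr}\Sigma\big]\nabla\alpha,\qquad\dot w_2=\eta\beta(1-u)\alpha .$$

**Global existence.** On compact sets, $\dot u\le C(1-u)$ while $0\le u\le1$. Hence $u$ stays below $1$, and $w_2$ is strictly increasing. Since $\alpha\le\sqrt{2/\eta}$, the weight $w_2$ is bounded on every finite horizon. By (B.1), the bracket above is then positive whenever $\alpha$ is small, so $\alpha$ is bounded away from zero. The differences $a_l^2-a_k^2$ are conserved. The flow therefore stays in a compact subset of the component on each finite horizon, and Proposition B.2 gives a global solution.

**Upper bound.** The demand is $\mathcal D=\beta u(1-u)/h$. By (6), at almost every time on the edge,
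$$\tfrac1\eta\operatorname{tr}\Lambda=\tfrac12\big(\beta u(1-u)-4\mathcal G\big).$$
Since $u(1-u)\le1/4$, this forces $\Lambda=0$ when $\beta\le16\mathcal G$.

Otherwise, the right side is positive exactly for $u$ between $u_\pm=(1\pm\kappa)/2$. The variable $\sqrt{2/\eta}\,w_2$ is strictly increasing. On the edge, it equals $u$ and has derivative $2\beta(1-u)$. Changing variables gives
$$\int_0^\infty\frac1\eta\operatorname{tr}\Lambda\,ds\le\frac14\int_{u_-}^{u_+}\Big(u-\frac{4\mathcal G}{\beta(1-u)}\Big)du=\frac18\big[\kappa-(1-\kappa^2)\operatorname{artanh}\kappa\big].$$

**Sharpness of the bound.** Let the initialization approach an edge point with $u=u_-+\epsilon$. By (5), the flow reaches the edge in a time tending to zero, and stays there while $u<u_+$. Letting $\epsilon\to0$ shows that the bound is the supremum. ∎

### E.2 Collision Profiles

**A fixed graph.** For a fixed symmetric $W$ with $\|W-J\|_2<1$, the backward walk equidistributes. Thus $p_k=\frac1m\sum_j\lambda_j^{2k}$, and
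$$\frac\eta2v(h)=\frac{\eta^3h}{2m}\sum_{j=1}^m\frac{\lambda_j^2}{1-\lambda_j^2(1-\eta h)^2}.$$
This is the coefficient $b_D$ of Anonymous (2027) at unit batch size. Here $p_\infty=1/m$ and $\mathcal G=\infty$. As in the Bose gas, a sharp transition appears only as $m\to\infty$, which we assume from now on.

**Partial and periodic global averaging.** For $W=J+\rho(I-J)$, we have $\chi_k=\frac1m+(1-\frac1m)\rho^{2k}$. All-reduce is the case $\rho=0$. For Local SGD, $\chi_k$ equals $1$ if the $k$ steps contain no averaging, and $1/m$ otherwise. Averaging over the phase gives $p_k=(1-k/\tau)_+$. Condition (D.2) is immediate for these protocols.

**Random matchings.** Let $m$ be even. Averaging over a uniform perfect matching satisfies
$$\mathbb E\,WW^\top=J+\frac{m-2}{2m-2}(I-J).$$
For independent matchings, this gives (D.2). It also shows that $\mathbb E\chi_k\to2^{-l}$ when the $k$ steps contain $l$ matchings. If the first matching is $j\in\{1,\dots,\tau\}$ steps back, these limits sum over $k$ to $j-1+\tau$. The average over $j$ is $(3\tau-1)/2$.

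To verify Assumption 2, consider the variables
$$\sum_j\Phi_{t,u}(i,j)\big(\chi_k(j,u)-\mathbb E\chi_k(j,u)\big).$$
They are bounded by one. In reversed time, they are martingale differences on each residue class of $u$ modulo $k$. Take $n=\lceil\sigma^{-1/2}\rceil$. By Azuma's inequality, their average exceeds $n^{-1/4}$ in absolute value with probability at most $2ke^{-c_k\sqrt n}$. Under Assumption 3(b), a union bound over $(i,t)$ completes the verification.

**Tori.** Let $W$ be the lazy nearest-neighbor walk on a torus of dimension $\mathsf d$. Once the side length exceeds $2k$, the value $\chi_k=W^{2k}(0,0)$ is the return probability on $\mathbb Z^{\mathsf d}$. The local central limit theorem gives $p_k\asymp k^{-\mathsf d/2}$. Hence $\mathcal G=\infty$ exactly when $\mathsf d\le2$.

**Alternating matchings on an even ring.** After one step, the walk is uniform on a matched pair. Each later step moves it to one of the two overlapping pairs, with equal probability. After $k\le m/2$ steps, it is uniform on one of $k$ disjoint pairs, chosen with binomial weights. Therefore
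$$p_k=\frac12\cdot4^{-(k-1)}\binom{2k-2}{k-1}\sim\frac1{2\sqrt{\pi k}},$$
and $\mathcal G=\infty$.
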